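\documentclass[a4paper,10pt]{amsart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\range}{Ran}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ds}{\mathcal{D}^{\mathrm{sym}}}
\newcommand{\ks}{\kappa^{\mathrm{sym}}}
\newcommand{\es}{e^{\mathrm{sym}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Converse results and saturation]{Converse Results and Saturation for Tikhonov Regularisation with $p$-convex and $q$-coconvex Penalties}
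\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{47A52; 49N45; 65J20}
\keywords{Linear inverse problems; Tikhonov regularisation; saturation; converse results; source conditions}

\begin{abstract}
We study Tikhonov regularisation of ill-posed linear equations on Hilbert spaces
with a regularisation term that is locally $p$-convex and locally $q$-coconvex, where $p,q\ge 2$.
Grasmair has derived convergence rates for this method from fractional source conditions.
We determine by how much an individual problem can exceed these rates.
Unless the true solution minimises the regularisation term, the worst case error in the
Bregman distance is never $o(\delta^{2pq/(p+2q)})$, whatever the parameter choice.
For every operator, this exponent is attained by a suitable regularisation term.
For parameter choices $\alpha\sim\delta^\theta$ and every positive source order,
we find the exact set of convergence orders that occur.
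It is an interval that starts at Grasmair's exponent. Its right end point is in general
different for the Bregman distance and for the symmetric Bregman distance.
\end{abstract}

\maketitle

\section{Introduction}

The theory of convex Tikhonov regularisation offers many upper bounds for the reconstruction error,
but few lower bounds. This paper is concerned with the latter.
We consider a linear equation $Fu=v^\dagger$ between Hilbert spaces, data $v^\delta$ with
$\norm{v^\delta-v^\dagger}\le\delta$, and the approximations
\begin{equation}\label{eq:tik}
u_\alpha^\delta\in\argmin_u\Bigl(\frac12\norm{Fu-v^\delta}^2+\alpha\Reg(u)\Bigr)
\end{equation}
of an $\Reg$-minimising solution $u^\dagger$.
Following Burger and Osher~\cite{BO}, we measure the error by the Bregman distance $\D$ of $\Reg$
with respect to a subgradient $\xi^\dagger\in\partial\Reg(u^\dagger)$, or by its symmetric version $\Ds\ge\D$.

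Grasmair~\cite{Gra20} has shown that the source condition
\begin{equation}\label{eq:source}
\xi^\dagger\in\range(F^*F)^\nu
\end{equation}
leads to an error of order $\delta^{\kappa^-(\nu)}$, where
\[
\frac{1}{\kappa^-(\nu)}=
\begin{cases}
\dfrac1p+\dfrac1{2\nu p_*}&\text{if $0<\nu\le 1/2$ and $\Reg$ is locally $p$-convex},\\[2ex]
\dfrac1{q_*}+\dfrac1{2\nu q}&\text{if $1/2\le\nu\le 1$ and $\Reg$ is locally $q$-coconvex}.
\end{cases}
\]
Here $p_*$ and $q_*$ are the conjugate exponents.
For $\Reg=\frac12\norm{\cdot}^2$ one has $p=q=2$, and there are two classical reasons why these rates are final.
The first is saturation: for an ill-posed equation, the squared error is not $o(\delta^{4/3})$ unless $u^\dagger=0$.
The second is the converse theorem: the rate $\delta^{4\nu/(2\nu+1)}$ implies~\eqref{eq:source} for all smaller exponents.
See Groetsch~\cite{Gro} and Neubauer~\cite{Neu97}, and~\cite{AEHS,HW} for extensions.
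Both statements apply to each individual solution.

Less is known for non-quadratic terms. The closest result we are aware of is due to Flemming~\cite{Fle},
who builds on Kindermann~\cite{Kin}. He proves a converse theorem for variational source conditions.
It concerns the skewed Bregman distance $\Ds-\D$, a particular a priori parameter choice, and rates slower than $\delta$.
Converse results for other error measures are listed there as an open problem.
Miller~\cite{Mil} characterises the same low order regime by approximation rates in the image space,
and minimax bounds for Besov penalties are obtained in~\cite{WSH}.
In the high order regime, Grasmair~\cite[Sec.~5]{Gra13} shows under smoothness assumptions on $\Reg^*$ that a dual variational
inequality cannot hold beyond a certain order. This limits a sufficient condition, but does not bound the error from below.

\subsection{Summary of results}

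We define the \emph{source order} $\nu^\dagger\in[0,\infty]$ of a problem as the supremum of all $\nu\ge0$ for which~\eqref{eq:source} holds.
Its \emph{convergence order} with respect to $\D$ or $\Ds$ is the supremum of all $\kappa$ such that the worst case error
is $O(\delta^\kappa)$ for some parameter choice $\alpha\sim\delta^\theta$ with $\theta>0$.
For $0<\nu\le1$ and $\mu:=\max\{2\nu-1,0\}$ let
\begin{equation}\label{eq:exponents}
\frac1{\kappa^+(\nu)}:=\frac1p+\frac1{2\nu q},
\qquad
\frac1{\ks(\nu)}:=\frac{1-\mu}{q_*}+\frac{\mu}{p}+\frac1{2\nu q}.
\end{equation}
The remaining notation is explained in Section~\ref{se:prel}.

\begin{theorem}\label{th:main}
Let $2\le p,q<\infty$. Consider all problems in which $F$ has non-closed range,
$\Reg$ is locally $p$-convex and locally $q$-coconvex, and $\xi^\dagger\ne0$.
\begin{enumerate}
\item For no such problem and no parameter choice rule is the worst case error in $\D$ of order
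$o(\delta^{2pq/(p+2q)})$. For every $F$ with non-closed range there is such a problem with
$\Ds\lesssim\delta^{2pq/(p+2q)}$ for $\alpha=\delta^{2q/(p+2q)}$.
\item Fix $\nu^\dagger\in(0,\infty]$ and let $\nu=\min\{\nu^\dagger,1\}$.
The set of convergence orders of the problems with source order $\nu^\dagger$ is exactly
\[
[\kappa^-(\nu),\kappa^+(\nu)]\quad\text{for }\D,
\qquad\qquad
[\kappa^-(\nu),\ks(\nu)]\quad\text{for }\Ds.
\]
\item The upper bound $\kappa^+(\nu)$ in \textup{(2)} remains valid for arbitrary parameter choice rules.
So does the upper bound $\ks(\nu)$ if $\nu<1/2$ or $\nu=1$.
\end{enumerate}
\end{theorem}

Thus the exponents $\kappa^-$ of~\cite{Gra20} cannot be increased, even if both convexity assumptions are imposed together.
For $p=q=2$ they are the exact order of every problem. Otherwise, an individual problem can converge much faster.

The limit is not the one suggested by the usual error splitting.
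Balancing the noise term $\delta^2/\alpha$ against the smallest possible approximation error $\alpha^p$ gives the exponent $2p/(p+1)$.
For $p=q=4$ and $\nu=1$ this is $8/5$, while the orders that actually occur fill the interval $[8/7,8/3]$.
The reason is that $\Reg$ may confine the error to a cone, and a conical constraint contributes nothing to the Bregman distance.

Sections~\ref{se:basic}--\ref{se:high} contain the lower bounds for the error.
The matching examples and the proof of Theorem~\ref{th:main} are given in Section~\ref{se:examples}.

\section{Mathematical preliminaries}\label{se:prel}

Throughout, $U$ and $V$ are real Hilbert spaces, $F\colon U\to V$ is bounded and linear,
and $\Reg\colon U\to[0,+\infty]$ is convex, lower semi-continuous, and coercive.
We fix an $\Reg$-minimising solution $u^\dagger$ of $Fu=v^\dagger$ and assume that there exists $\xi^\dagger\in\partial\Reg(u^\dagger)$.
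The symbol $\lesssim$ denotes an inequality up to a constant factor, for all sufficiently small values of the parameter that tends to zero.
The symbol $\sim$ denotes such an inequality in both directions.

It is convenient to centre the problem at $u^\dagger$. Let
\[
B(h):=\Reg(u^\dagger+h)-\Reg(u^\dagger)-\inner{\xi^\dagger}{h}.
\]
Both $B$ and its convex conjugate $B^*$ are non-negative.
Write $v^\delta=v^\dagger+n$. Then $u^\dagger+h$ solves~\eqref{eq:tik} if and only if
\begin{equation}\label{eq:opt}
\zeta:=F^*\omega-\xi^\dagger\in\partial B(h),
\qquad\text{where}\qquad
\omega:=\frac{n-Fh}{\alpha}.
\end{equation}
If there are several minimisers, any of them may be selected. The two error measures are
\[
\D(\alpha,n):=B(h),\qquad
\Ds(\alpha,n):=\inner{\zeta}{h}=B(h)+B^*(\zeta).
\]
The quantities
\[
e(\delta):=\sup_{\norm{n}\le\delta}\,\inf_{\alpha>0}\D(\alpha,n),
\qquad
\es(\delta):=\sup_{\norm{n}\le\delta}\,\inf_{\alpha>0}\Ds(\alpha,n)
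\]
are lower bounds for the worst case error of every parameter choice rule, including rules that use the data or even $u^\dagger$.

We denote by $E_\sigma$ and $\tilde E_\sigma$ the spectral projections of $(F^*F)^{1/2}$ and $(FF^*)^{1/2}$ for the interval $[0,\sigma]$.
Summation over dyadic spectral intervals shows, for $\nu>0$, that
\begin{equation}\label{eq:tail}
\norm{E_\sigma\xi^\dagger}\lesssim\sigma^{2\nu}
\qquad\Longrightarrow\qquad
\nu^\dagger\ge\nu .
\end{equation}
If $\range F$ is not closed, then there are arbitrarily small $\sigma>0$ for which the spectral subspaces of these two operators for
$[\sigma/2,\sigma]$ are non-trivial. We call such numbers $\sigma$ \emph{spectral}.

\subsection{Convexity and coconvexity}

As in~\cite{Gra20}, we call $\Reg$ \emph{locally $p$-convex} if, for every $u$ with $\partial\Reg(u)\neq\emptyset$ and every bounded set, there is $c>0$ with
\[
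c\norm{\tilde u-u}^p\le\Reg(\tilde u)-\Reg(u)-\inner{\xi}{\tilde u-u}
\]
for all $\xi\in\partial\Reg(u)$ and all $\tilde u$ in this set.
It is \emph{locally $q$-coconvex} if, for every bounded set, there is $c>0$ with
\[
c\norm{\xi_1-\xi_2}^q\le\inner{\xi_1-\xi_2}{u_1-u_2}
\]
for all $u_1,u_2$ in this set and all $\xi_i\in\partial\Reg(u_i)$.
Our lower bounds only need the following condition at $u^\dagger$, in which one of the exponents may be smaller than $2$.

\begin{definition}
Let $1<p,q<\infty$ with $q\ge p_*$. The functional $\Reg$ is \emph{of type $(p,q)$} at $u^\dagger$ if there is $C>0$ such that
\[
\norm{h}^p\le CB(h),\qquad B(h)\le C\norm{h}^{q_*},\qquad \norm{\zeta}^q\le CB(h)
\]
for all $\norm{h}\le1$ and, in the last inequality, all $\zeta\in\partial B(h)$.
\end{definition}

\begin{lemma}\label{le:type}
If $\Reg$ is locally $p$-convex and locally $q$-coconvex with $p,q\ge2$, then it is of type $(p,q)$ at $u^\dagger$.
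\end{lemma}

\begin{proof}
The first inequality is part of the assumption. Let $\norm{h}\le1$ and $\zeta\in\partial B(h)$, and put
$\tilde B(z):=B(h+z)-B(h)-\inner{\zeta}{z}$.
For $\norm{z}\le1$ and $t>0$ let $z_t$ minimise $\tilde B+\frac1{2t}\norm{\cdot-z}^2$.
Then $\psi_t:=(z-z_t)/t\in\partial\tilde B(z_t)$, and $\norm{z_t}\le\norm{z}$ because $0$ minimises $\tilde B$.
Coconvexity gives $c\norm{\psi_t}^q\le\inner{\psi_t}{z_t}$, and hence $\norm{\psi_t}\le C\norm{z}^{q_*-1}$.
In particular, $z_t\to z$ as $t\to0$. Since $\tilde B(z_t)\le\inner{\psi_t}{z_t}$, lower semi-continuity yields
\begin{equation}\label{eq:descent}
0\le B(h+z)\le B(h)+\inner{\zeta}{z}+C\norm{z}^{q_*},
\end{equation}
with $C$ independent of $h$, $\zeta$, and $z$.
The case $h=\zeta=0$ is the second inequality.

By coconvexity, $\norm{\zeta}$ is uniformly bounded. We may therefore insert $z=-\gamma\norm{\zeta}^{q-2}\zeta$ with a small fixed $\gamma>0$.
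This gives $(\gamma-C\gamma^{q_*})\norm{\zeta}^q\le B(h)$, which is the third inequality.
\end{proof}

\begin{lemma}\label{le:small}
If $\Reg$ is of type $(p,q)$ at $u^\dagger$, then there is $L>0$ such that, for all sufficiently small $\eps>0$,
\begin{align}
B(h)\le\eps,\ \zeta\in\partial B(h)&\quad\Longrightarrow\quad \norm{h}\le L\eps^{1/p},\ \norm{\zeta}\le L\eps^{1/q},\label{eq:small1}\\
B^*(\zeta)\le\eps&\quad\Longrightarrow\quad \norm{\zeta}\le L\eps^{1/q}.\label{eq:small2}
\end{align}
\end{lemma}

\begin{proof}
We have $B\ge1/C$ on the unit sphere and, by convexity, outside of it. This gives~\eqref{eq:small1}.
For~\eqref{eq:small2}, the choice $h=\eps^{1/q_*}\zeta/\norm{\zeta}$ yields
$\eps^{1/q_*}\norm{\zeta}\le B^*(\zeta)+B(h)\le(1+C)\eps$.
\end{proof}

\subsection{Known convergence rates}\label{ss:known}

Assume~\eqref{eq:source}, and let $\kappa=\kappa^-(\nu)$, $\alpha=\delta^{2-\kappa}$, and $\norm{n}\le\delta$.
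The following is proved in~\cite[Secs.~4 and~5]{Gra20}:
\begin{itemize}
\item If $0<\nu<1/2$ and $\Reg$ is locally $p$-convex, then $\D(\alpha,n)\lesssim\delta^\kappa$.
\item If $1/2<\nu\le1$ and $\Reg$ is locally $q$-coconvex, then $\Ds(\alpha,n)\lesssim\delta^\kappa$.
\end{itemize}
The first estimate holds for $\Ds$ as well. Indeed, it implies $\norm{h}\lesssim\delta^{\kappa/p}$.
Write $\norm{Fh}=t\delta$. The interpolation inequality
$\abs{\inner{\xi^\dagger}{h}}\le C\norm{Fh}^{2\nu}\norm{h}^{1-2\nu}$ and the identity $2\nu+(1-2\nu)\kappa/p=\kappa$ then give
\[
\Ds(\alpha,n)=\frac1\alpha\inner{n-Fh}{Fh}-\inner{\xi^\dagger}{h}
\le\delta^\kappa\bigl(t-t^2+C't^{2\nu}\bigr)\lesssim\delta^\kappa .
\]

\section{Basic lower bounds}\label{se:basic}

We start with the Bregman distance $\D$. As in the quadratic theory~\cite{Gro,Neu97}, we choose the noise in a spectral subspace.
There is no formula for the minimiser, but it suffices to test the optimality condition
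\begin{equation}\label{eq:opt2}
\alpha(\xi^\dagger+\zeta)=F^*n-F^*Fh
\end{equation}
with a single vector.

\begin{theorem}\label{th:converse}
Let $\Reg$ be of type $(p,q)$ at $u^\dagger$ and $0<\nu\le1$.
If $e(\delta)\lesssim\delta^{\kappa^+(\nu)}$, then $\norm{E_\sigma\xi^\dagger}\lesssim\sigma^{2\nu}$.
\end{theorem}

\begin{proof}
Choose $M$ such that $e(\delta)<\eps:=M\delta^{\kappa^+(\nu)}$ for small $\delta$, and let $\sigma:=\delta/(L\eps^{1/p})$.
Then $\sigma$ is a constant multiple of $\eps^{1/(2\nu q)}$, and it takes all small positive values.

We may assume that $E_\sigma\xi^\dagger\ne0$. Let $z:=E_\sigma\xi^\dagger/\norm{E_\sigma\xi^\dagger}$ and
$n:=-\delta Fz/\norm{Fz}$, with $n:=0$ if $Fz=0$.
There is $\alpha>0$ with $\D(\alpha,n)\le\eps$.
Since $\norm{F^*Fz}\le\sigma\norm{Fz}$, we obtain from~\eqref{eq:opt2} and~\eqref{eq:small1} that
\[
\alpha\inner{\xi^\dagger+\zeta}{z}=-\delta\norm{Fz}-\inner{h}{F^*Fz}\le\norm{Fz}\bigl(\sigma\norm{h}-\delta\bigr)\le0 .
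\]
Therefore $\norm{E_\sigma\xi^\dagger}=\inner{\xi^\dagger}{z}\le\norm{\zeta}\le L\eps^{1/q}\sim\sigma^{2\nu}$.
\end{proof}

\begin{theorem}\label{th:sat}
Let $\Reg$ be of type $(p,q)$ at $u^\dagger$. If $\range F$ is not closed and $\xi^\dagger\ne0$, then
\[
\limsup_{\delta\to0}\ \delta^{-\frac{2pq}{p+2q}}\,e(\delta)>0 .
\]
\end{theorem}

\begin{proof}
Let $\sigma$ be small and spectral. Let $z\in U$ be a unit vector in the spectral subspace for $[\sigma/2,\sigma]$,
with the sign chosen such that $\inner{\xi^\dagger}{z}\le0$.
Put $\eps:=\sigma^{2q}$ and $n:=\delta Fz/\norm{Fz}$, where $\delta>0$ is arbitrary for the moment. Then $\norm{F^*n}\le\sigma\delta$.

Suppose that $\D(\alpha,n)\le\eps$ for some $\alpha>0$. By~\eqref{eq:small1} we have $\norm{\zeta}\le L\sigma^2\le\norm{\xi^\dagger}/2$.
Taking norms in~\eqref{eq:opt2} gives
\[
\frac\alpha2\norm{\xi^\dagger}\le\sigma\delta+\norm{F}^2L\eps^{1/p},
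\]
and testing~\eqref{eq:opt2} with $z$ gives
\[
\frac{\sigma\delta}{2}\le\delta\norm{Fz}=\alpha\inner{\xi^\dagger+\zeta}{z}+\inner{h}{F^*Fz}\le L\sigma^2\bigl(\alpha+\eps^{1/p}\bigr).
\]
Together, these estimates show that $\delta\le C\sigma(\sigma\delta+\eps^{1/p})$, with $C$ independent of $\sigma$, $\delta$, and $\alpha$.
If $C\sigma^2\le1/2$, it follows that $\delta\le2C\sigma\eps^{1/p}$.

For $\delta:=3C\sigma\eps^{1/p}=3C\eps^{\frac1p+\frac1{2q}}$ we therefore have $\D(\alpha,n)>\eps$ for every $\alpha>0$.
Thus $e(\delta)\ge(\delta/(3C))^{2pq/(p+2q)}$ along a sequence $\delta\to0$.
\end{proof}

\begin{remark}
Both proofs use the error measure only through~\eqref{eq:small1}.
Since $B(h)\le C\norm{h}^{q_*}$ for small $h$, they remain valid with $\norm{h}^{q_*}$ in place of $\D$ and $q_*$ in place of $p$.
Under the assumptions of Theorem~\ref{th:sat}, the worst case error in the norm is therefore never $o(\delta^{2/(1+q_*)})$.
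For $q=2$ this is the classical barrier $\delta^{2/3}$.
\end{remark}

\section{Lower bounds for the symmetric Bregman distance}\label{se:sym}

The additional term $B^*(\zeta)$ in $\Ds$ leads to stronger conclusions.
The distance function $\Delta$ in the next proof and its relation to this term are taken from Flemming~\cite{Fle}.
We combine them with a choice of the noise that works for all $\alpha$ at once.

\begin{theorem}\label{th:low}
Let $\Reg$ be of type $(p,q)$ at $u^\dagger$, and assume that $\es(\delta)\lesssim\delta^\kappa$.
\begin{enumerate}
\item If $\kappa=\ks(\nu)$ with $0<\nu<1/2$, then $\norm{E_\sigma\xi^\dagger}\lesssim\sigma^{2\nu}$.
\item If $\kappa>1$, then $\xi^\dagger\in\range F^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $t>0$ define
\[
\Delta(t):=\max_{h\in U}\bigl(\Reg(u^\dagger)-\Reg(u^\dagger+h)-t\norm{Fh}\bigr)\ge0 .
\]
By coercivity, the maximum is attained at some $h_t$, and $\norm{Fh_t}\le\Reg(u^\dagger)/t$.
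The function $\Delta$ is convex and non-increasing, and $\Delta'(t)=-\norm{Fh_t}$ wherever the derivative exists.
The optimality condition for $h_t$ provides $\omega_t\in V$ with
\[
\norm{\omega_t}\le t,\qquad \inner{\omega_t}{Fh_t}=-t\norm{Fh_t},\qquad F^*\omega_t\in\partial\Reg(u^\dagger+h_t).
\]
For every $\omega$ with $\norm{\omega}\le t$ we have
\begin{equation}\label{eq:Delta}
B^*(F^*\omega-\xi^\dagger)=\sup_h\bigl(\inner{\omega}{Fh}+\Reg(u^\dagger)-\Reg(u^\dagger+h)\bigr)\ge\Delta(t).
\end{equation}
For $\omega=\omega_t$ the supremum is attained at $h_t$, and equality holds.

Now take $n:=Fh_t$ and any $\alpha>0$, and let $h$ and $\omega$ be as in~\eqref{eq:opt}.
The monotonicity of $\partial\Reg$ gives
\[
0\le\inner{\omega-\omega_t}{Fh-Fh_t}=-\alpha\inner{\omega-\omega_t}{\omega}.
\]
Thus $\norm{\omega}\le t$, and~\eqref{eq:Delta} shows that $\Ds(\alpha,n)\ge\Delta(t)$.
As $\alpha$ was arbitrary, there is $M>0$ with $\Delta(t)\le M\norm{Fh_t}^\kappa$ for all large $t$. In other words,
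\[
-\Delta'(t)\ge\bigl(\Delta(t)/M\bigr)^{1/\kappa}\qquad\text{for almost all large }t.
\]

We integrate this inequality. If $\kappa>1$, then $\Delta(t)=0$ for some finite $t$, and~\eqref{eq:small2} implies $\xi^\dagger=F^*\omega_t$.
In case (1) we have $\kappa<1$ and obtain $\Delta(t)\le Ct^{-\kappa/(1-\kappa)}$ for large $t$, where $\kappa/(1-\kappa)=2\nu q/(1-2\nu)$.
By~\eqref{eq:small2},
\[
\norm{E_\sigma\xi^\dagger}\le\norm{E_\sigma F^*\omega_t}+\norm{F^*\omega_t-\xi^\dagger}\le\sigma t+C't^{-\frac{2\nu}{1-2\nu}},
\]
and it remains to choose $t=\sigma^{2\nu-1}$.
\end{proof}

\section{Higher order rates}\label{se:high}

For $1/2<\nu<1$ we follow the regularised solutions through a whole range of noise levels.
This is where we need a parameter choice of power type.

Assume that $\xi^\dagger=F^*\omega^\dagger$ with $\omega^\dagger\in\overline{\range F}$.
We write the noise as $n=\alpha y$ and put $w(\alpha,y):=\omega-\omega^\dagger$. With $w=w(\alpha,y)$, condition~\eqref{eq:opt} becomes
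\begin{equation}\label{eq:split}
y-\omega^\dagger=w+\frac1\alpha Fh,\qquad \zeta=F^*w\in\partial B(h).
\end{equation}
The first part of the next lemma says that $\norm{w}$ cannot drop quickly while $\Ds$ stays small.

\begin{lemma}\label{le:compare}
Let $\Reg$ be of type $(p,q)$ at $u^\dagger$, and let $w=w(\alpha,y)$ and $w'=w(\alpha',y')$.
\begin{enumerate}
\item For every $\lambda\ge0$,
\[
\lambda\norm{w}^2\le\norm{w}\bigl(\norm{w'}+\norm{y'-\lambda y+(\lambda-1)\omega^\dagger}\bigr)
+\frac{\Ds(\alpha,\alpha y)+\Ds(\alpha',\alpha'y')}{\alpha'} .
\]
\item If $\alpha=\alpha'$, then $\norm{w-w'}^2\le\inner{w-w'}{y-y'}$.
\item We have $w(\alpha,0)\to0$ as $\alpha\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:split},
\begin{equation}\label{eq:energy}
\inner{w}{y-\omega^\dagger}=\norm{w}^2+\frac1\alpha\Ds(\alpha,\alpha y)\ge\norm{w}^2 .
\end{equation}
On the other hand, the Fenchel--Young inequality gives
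\[
\inner{w}{y'-\omega^\dagger}=\inner{w}{w'}+\frac{\inner{\zeta}{h'}}{\alpha'}
\le\norm{w}\norm{w'}+\frac{B^*(\zeta)+B(h')}{\alpha'} .
\]
Subtracting this from $\lambda$ times~\eqref{eq:energy} proves (1).
Assertion (2) follows from~\eqref{eq:split} and $\inner{\zeta-\zeta'}{h-h'}\ge0$.

For $y=0$, identity~\eqref{eq:energy} shows that $\norm{w}\le\norm{\omega^\dagger}$ and $\Ds(\alpha,0)\le\alpha\norm{\omega^\dagger}^2$.
By~\eqref{eq:small1}, $F^*w\to0$ as $\alpha\to0$.
Since $w$ is bounded and $\omega^\dagger\in\overline{\range F}$, we conclude that $\norm{w}^2\le-\inner{w}{\omega^\dagger}\to0$.
\end{proof}

For $\mu=2\nu-1\in[0,1]$, a short computation shows that
\begin{equation}\label{eq:f}
1-\frac1{\ks(\nu)}=f(\mu):=\mu\Bigl(\frac1{p_*}-\frac{\mu}{q(1+\mu)}\Bigr).
\end{equation}
The function $f$ is strictly increasing, because $f'(\mu)=\frac1{p_*}-\frac1q+\frac1{q(1+\mu)^2}$ and $q\ge p_*$.

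\begin{theorem}\label{th:high}
Let $\Reg$ be of type $(p,q)$ at $u^\dagger$ and $1/2<\nu\le1$. Assume that
\[
\sup_{\norm{n}\le\delta}\Ds(\alpha(\delta),n)\lesssim\delta^{\ks(\nu)}
\]
for some parameter choice $\alpha(\delta)\sim\delta^\theta$ with $\theta>0$. Then $\norm{E_\sigma\xi^\dagger}\lesssim\sigma^{2\nu}$.
\end{theorem}

\begin{proof}
Let $\mu=2\nu-1$ and $\kappa=\ks(\nu)>1$. By Theorem~\ref{th:low}, the element $\omega^\dagger$ exists.
The assertion is then trivial if $\xi^\dagger=0$ or $\range F$ is closed, so we exclude these cases.

We express everything in terms of $\eps:=\delta^\kappa$. Define
\[
m:=f(\mu),\qquad a:=\frac\theta\kappa,\qquad x:=1-m-a,\qquad s:=\frac1{p_*}-x .
\]
Then $\delta=\eps^{1-m}$ and $\alpha\sim\eps^a$. Let $\rho:=c\eps^x$, where the constant $c>0$ is so small that $\alpha\rho\le\delta$.
For all noise $n=\alpha y$ with $\norm{y}\le\rho$ we have
\[
\Ds(\alpha,n)\lesssim\eps,\qquad\norm{h}\lesssim\eps^{1/p},\qquad\norm{\zeta}\lesssim\eps^{1/q}.
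\]
Taking norms in~\eqref{eq:opt2} with $n=0$ gives $\alpha\lesssim\eps^{1/p}$. Since $s-m=a-1/p$, it follows that $s\ge m>0$.

Given a small $\sigma>0$, we now let $\eps:=\sigma^{1/s}$ and $\eps_j:=2^{-j}\eps$ for $j\ge0$.
We denote by $\alpha_j$ and $\rho_j$ the corresponding values of $\alpha$ and $\rho$.
For a unit vector $z\in\range\tilde E_\sigma$ with $\inner{\omega^\dagger}{z}\le0$ we put
\[
w_j:=w(\alpha_j,\rho_jz),\qquad w_j^0:=w(\alpha_j,0).
\]
All constants below are independent of $\sigma$, $z$, and $j$.
We test~\eqref{eq:split} with $z$. Since $\abs{\inner{Fh}{z}}/\alpha_0\lesssim\sigma\eps^{1/p-a}=\eps^m$, we find
\begin{equation}\label{eq:start}
\norm{w_0}\ge\rho_0+\abs{\inner{\omega^\dagger}{z}}-C\eps^m .
\end{equation}
If $z$ lies in the spectral subspace for $[\sigma/2,\sigma]$, then $z=F\hat z$ with $\norm{\hat z}\le2/\sigma$.
In this case, Lemma~\ref{le:compare}(2) gives
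\begin{equation}\label{eq:end}
\norm{w_j-w_j^0}^2\le\rho_j\inner{F^*w_j-F^*w_j^0}{\hat z}\le C\frac{\rho_j\eps_j^{1/q}}{\sigma}.
\end{equation}

\emph{Step 1: We have $x>0$.}
Suppose that $x\le0$, so that $\rho_j$ is non-decreasing. Take a spectral $\sigma$ and $z$ as in~\eqref{eq:end}, and let $t_j:=\norm{w_j}/\rho_j$.
By~\eqref{eq:start}, $t_0\ge1-C\eps^{m-x}$.
If $t_j\ge1/2$, then Lemma~\ref{le:compare}(1) with $\lambda=\rho_{j+1}/\rho_j$, divided by $\rho_{j+1}\norm{w_j}$, yields
\[
t_{j+1}\ge t_j-\Bigl(\frac1{\rho_j}-\frac1{\rho_{j+1}}\Bigr)\norm{\omega^\dagger}-C\eps_j^{m-x}.
\]
The brackets vanish for $x=0$, and they sum to $c^{-1}\eps^{\abs{x}}$ for $x<0$.
If $\sigma$ is small enough, it follows by induction that $t_j\ge1/2$ for all $j$.
But for fixed $\sigma$, estimate~\eqref{eq:end}, Lemma~\ref{le:compare}(3), and $\rho_j\ge\rho_0$ imply that $t_j\to0$. This is a contradiction.

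\emph{Step 2: We have $\norm{E_\sigma\xi^\dagger}\lesssim\sigma^{1+m/s}$.}
By Step~1, $\rho_j$ decreases to zero. If $\norm{w_j}\ge\rho_j/2$, then Lemma~\ref{le:compare}(1) with $\lambda=1$ and
the relation $\alpha_{j+1}\rho_j\sim\eps_j^{1-m}$ give
\[
\norm{w_{j+1}}-\rho_{j+1}\ge\norm{w_j}-\rho_j-C\eps_j^m .
\]
Summing these inequalities and using~\eqref{eq:start}, we find a constant $C_1>0$ such that
\begin{equation}\label{eq:persist}
\norm{w_j}-\rho_j\ge\abs{\inner{\omega^\dagger}{z}}-C_1\eps^m
\qquad\text{if }\norm{w_i}\ge\frac{\rho_i}2\text{ for all }i<j .
\end{equation}
Suppose that $\norm{\tilde E_\sigma\omega^\dagger}>C_1\eps^m$, and choose $z=-\tilde E_\sigma\omega^\dagger/\norm{\tilde E_\sigma\omega^\dagger}$.
By~\eqref{eq:persist} and induction, $\norm{w_j}-\rho_j$ stays above a positive number for all $j$.
However, parts (2) and (3) of Lemma~\ref{le:compare} show that $\norm{w_j}-\rho_j\le\norm{w_j^0}\to0$.
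Hence
\[
\norm{E_\sigma\xi^\dagger}\le\sigma\norm{\tilde E_\sigma\omega^\dagger}\le C_1\sigma\eps^m=C_1\sigma^{1+m/s}.
\]

\emph{Step 3: We have $m\le qx(m+s)$.}
If $x\ge m$, then $x(m+s)\ge m(x+s)=m/p_*\ge m/q$. So let $0<x<m$.
Lemma~\ref{le:compare}(1) with $y=y'=0$ and $\lambda=1$ implies
\[
\norm{w_j^0}^2\le\norm{w_{j+1}^0}^2+C\eps_j^{m+x}.
\]
As $w_j^0\to0$, summation gives $\norm{w_j^0}^2\lesssim\eps_j^{m+x}$. Thus $\norm{w_j^0}\le\rho_j/4$ for all $j$ if $\sigma$ is small.

Take a small spectral $\sigma$ and $z$ as in~\eqref{eq:end}.
Since $x<m$, there is a last index $J\ge0$ with $\rho_J\ge2C_1\eps^m$. It satisfies $\rho_J\sim\eps^m$ and $\eps_J\sim\eps^{m/x}$.
By~\eqref{eq:persist} and induction, $\norm{w_j}\ge\rho_j/2$ for all $j\le J$.
Hence $\norm{w_J-w_J^0}\ge\rho_J/4$, and~\eqref{eq:end} yields $\sigma\rho_J\lesssim\eps_J^{1/q}$, that is,
\[
\eps^{m+s}\lesssim\eps^{m/(qx)}.
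\]
This holds along a sequence $\eps\to0$, which proves the claim.

Finally, let $\tilde\mu:=m/s\in(0,1]$. Step~3 says that $x\ge\tilde\mu/(q(1+\tilde\mu))$. Therefore
\[
f(\mu)=m=\tilde\mu\Bigl(\frac1{p_*}-x\Bigr)\le f(\tilde\mu).
\]
Thus $\tilde\mu\ge\mu$, and the assertion follows from Step~2.
\end{proof}

\section{Examples}\label{se:examples}

We now show that the exponents obtained above are optimal.
Let $1<p,q<\infty$ with $q\ge p_*$, let $\xi^\dagger\perp\ker F$, and let $K\subset U$ be closed and convex with $0\in K$.
All examples are of the form
\begin{equation}\label{eq:RK}
\Reg(u)=\frac1p\norm{u}^p+\frac1{q_*}\dist(u,K)^{q_*}+\inner{\xi^\dagger}{u}+\frac1{p_*}\norm{\xi^\dagger}^{p_*}.
\end{equation}
This functional is non-negative, strictly convex, differentiable, and coercive.
Its gradient at $0$ is $\xi^\dagger$, and $u^\dagger=0$ is the $\Reg$-minimising solution of $Fu=0$.
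Any other $u^\dagger$ can be obtained by a translation.

Denote by $\bar h$ the projection of $h$ onto $K$, and let
\[
d:=h-\bar h,\qquad\chi:=\norm{d}^{q_*-2}d,
\]
with $\chi:=0$ if $d=0$.
Then $\norm{d}=\norm{\chi}^{q-1}$, and $\inner{\chi}{z-\bar h}\le0$ for all $z\in K$. In particular, $\inner{\chi}{h}\ge0$.
The gradient of $B$ at $h$ is $\zeta=\norm{h}^{p-2}h+\chi$, and
\begin{equation}\label{eq:errors}
\D=\frac1p\norm{h}^p+\frac1{q_*}\norm{\chi}^q,
\qquad
\Ds=\norm{h}^p+\norm{\chi}^q+\inner{\chi}{\bar h}.
\end{equation}

\begin{lemma}\label{le:class}
The functional~\eqref{eq:RK} is of type $(p,q)$ at $0$.
It is locally $\tilde p$-convex and locally $\tilde q$-coconvex for all finite $\tilde p\ge\max\{p,2\}$ and $\tilde q\ge\max\{q,2\}$.
\end{lemma}

\begin{proof}
The first assertion follows from $\norm{d}\le\norm{h}$, $q_*\le p$, and $(p-1)q\ge p$.

We use two standard properties of the function $\frac1t\norm{\cdot}^t$, $t>1$, on a Hilbert space (see~\cite[Ch.~2]{SKHK}).
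It is locally $\max\{t,2\}$-convex, and its gradient is H\"older continuous with exponent $\min\{t,2\}-1$ on bounded sets.
The first property gives the $\tilde p$-convexity of $\Reg$.

Since $h\mapsto d$ is non-expansive, the second property shows that $\nabla\Reg$ is H\"older continuous with exponent $\tilde q_*-1$ on bounded sets.
Hence~\eqref{eq:descent} holds with exponent $\tilde q_*$ for the Bregman distance centred at any point, uniformly on bounded sets.
The last step in the proof of Lemma~\ref{le:type} then bounds $\norm{\xi_1-\xi_2}^{\tilde q}$ by a multiple of this Bregman distance,
and thus by a multiple of $\inner{\xi_1-\xi_2}{u_1-u_2}$.
\end{proof}

\subsection{A circular cone}

The saturation rate is attained for every operator.

\begin{proposition}\label{pr:cone}
Let $\xi^\dagger=F^*F\eta\ne0$ and $M>\norm{\eta}/\norm{F\eta}^2$, and define $\Reg$ by~\eqref{eq:RK} with
\[
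K:=\{h\in U:\norm{h}\le-M\inner{\xi^\dagger}{h}\}.
\]
Then $\Ds(\alpha,n)\lesssim\delta^{2pq/(p+2q)}$ for $\alpha=\delta^{2q/(p+2q)}$ and all $\norm{n}\le\delta$.
\end{proposition}

\begin{proof}
Let $\eps:=\delta^{2pq/(p+2q)}$, so that $\alpha=\eps^{1/p}$ and $\delta^2/\alpha^2=\eps^{1/q}$.
As $K$ is a cone, we have $\inner{\chi}{\bar h}=0$ and $\inner{\chi}{z}\le0$ for all $z\in K$.
Moreover, $K$ contains a closed ball of some radius $c>0$ around $-\eta$. Hence $c\norm{\chi}\le\inner{\chi}{\eta}$.

We use~\eqref{eq:split} with $\omega^\dagger=F\eta$, that is, $F(h+\alpha\eta)=n-\alpha w$. This gives
\[
\frac{\delta^2}{4\alpha}\ge\inner{w}{n-\alpha w}=\inner{\zeta}{h+\alpha\eta}
\ge\norm{h}^p-\alpha\norm{\eta}\norm{h}^{p-1}+c\alpha\norm{\chi}.
\]
The first two terms on the right hand side sum to at least $-(\alpha\norm{\eta})^p$. Therefore
\[
\norm{\chi}\lesssim\frac{\delta^2}{\alpha^2}+\alpha^{p-1}\lesssim\eps^{1/q}
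\qquad\text{and}\qquad
\norm{d}\lesssim\eps^{1/q_*}\le\eps^{1/p}.
\]
Next, the inequality $0\le\alpha\inner{\zeta}{h}=\inner{n-\alpha F\eta-Fh}{Fh}$ shows that $\norm{Fh}\le\delta+\alpha\norm{F\eta}\lesssim\eps^{1/p}$.
By the definition of $K$,
\[
\norm{\bar h}\le M\norm{F\eta}\bigl(\norm{Fh}+\norm{F}\norm{d}\bigr)\lesssim\eps^{1/p}.
\]
Thus $\norm{h}\lesssim\eps^{1/p}$, and~\eqref{eq:errors} gives $\Ds\lesssim\eps$.
\end{proof}

\subsection{A box}

In the remaining examples, $U=V=\ell^2$ and
\begin{equation}\label{eq:diag}
(Fu)_k=\sigma_ku_k\qquad\text{with}\qquad\sigma_k=2^{-k},\quad k\ge1 .
\end{equation}

\begin{proposition}\label{pr:box}
Let $0<\nu\le1$ and $\xi^\dagger=(F^*F)^\nu\eta$ with $\norm{\eta}\le2$, and define $\Reg$ by~\eqref{eq:RK} with
\[
K:=\{h\in\ell^2:\abs{h_k}\le3\sigma_k^{2\nu q/p}\text{ for all }k\}.
\]
Then there is $\theta>0$ such that $\D(\delta^\theta,n)\lesssim\delta^{\kappa^+(\nu)}$ for all $\norm{n}\le\delta$.
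If $q=p_*$, then $\kappa^+(\nu)=\ks(\nu)$, and the same estimate holds for $\Ds$.
\end{proposition}

\begin{proof}
Let $\eps:=\delta^{\kappa^+(\nu)}$ and $\tau:=\eps^{1/(2\nu q)}$, so that $\delta=\tau\eps^{1/p}$. Choose $\alpha:=\tau^{2-2\nu}\eps^{1/p}$.
Since $\chi_kh_k\ge0$, the $k$-th component of~\eqref{eq:opt2} implies
\[
\sigma_k^2\abs{h_k}+\alpha\abs{\chi_k}\le\sigma_k\abs{n_k}+\alpha\sigma_k^{2\nu}\abs{\eta_k}.
\]
The part of $h$ with $\sigma_k\ge\tau$ therefore has norm at most
\[
\frac\delta\tau+2\alpha\tau^{2\nu-2}=3\eps^{1/p}=3\tau^{2\nu q/p}.
\]
In particular, $\chi_k=0$ for these indices. The other indices give
\[
\norm{\chi}\le\frac{\tau\delta}{\alpha}+2\tau^{2\nu}=3\eps^{1/q},
\qquad\text{and thus}\qquad
\norm{d}\lesssim\eps^{1/q_*}\le\eps^{1/p}.
\]
By the definition of $K$, the part of $\bar h$ with $\sigma_k<\tau$ has norm $\lesssim\tau^{2\nu q/p}=\eps^{1/p}$.
Thus $\norm{\bar h}\le\norm{h}\lesssim\eps^{1/p}$, and~\eqref{eq:errors} gives $\D\lesssim\eps$.
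If $q=p_*$, then also $\inner{\chi}{\bar h}\lesssim\eps^{1/q+1/p}=\eps$.
\end{proof}

\subsection{A truncated monotone cone}

For $q>p_*$, the last argument no longer controls the term $\inner{\chi}{\bar h}$.
We therefore use a set that acts as a cone on the lower frequencies and as a box on the very high ones.

Let $1/2<\nu<1$ and $\mu=2\nu-1$. We take the exponents for which Step~3 in the proof of Theorem~\ref{th:high} holds with equality:
\[
x:=\frac{\mu}{q(1+\mu)},\qquad s:=\frac1{p_*}-x,\qquad m:=\mu s=f(\mu),\qquad a:=1-m-x .
\]
For $q>p_*$ they satisfy
\begin{equation}\label{eq:relations}
0<x<m,\qquad x+\frac x\mu=\frac1q,\qquad a=\frac1p+(1-\mu)s .
\end{equation}
For $h\in\ell^2$ we write $g_k(h):=\sigma_k^{1-\mu}h_k$, and we define the closed convex sets
\[
K_J:=\{h\in\ell^2:0\le g_{k+1}(h)\le g_k(h)\le\sigma_k^{a/s}\text{ for all }k\ge J\}.
\]

\begin{proposition}\label{pr:monotone}
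Let $q>p_*$, $1/2<\nu<1$, and $\xi_k^\dagger=-\sigma_k^{2\nu}/k$, and define $\Reg$ by~\eqref{eq:RK} with $K:=K_1$.
Then there is $\theta>0$ such that
\[
\Ds(\delta^\theta,n)\lesssim\delta^{\ks(\nu)}\abs{\log\delta}^{3q/\mu}\qquad\text{for all }\norm{n}\le\delta .
\]
\end{proposition}

\begin{proof}
Let $\eps:=\delta^{\ks(\nu)}$, so that $\delta=\eps^{1-m}$. Put $\alpha:=\eps^a$, $\rho:=\delta/\alpha=\eps^x$, and $\Lambda:=\abs{\log\eps}$.
We have $\omega_k^\dagger=-\sigma_k^\mu/k$. We first note that
\begin{equation}\label{eq:size}
0\le g_k(z)\le\min\{2\alpha,\sigma_k^{a/s}\}\ \text{ for all }k
\qquad\Longrightarrow\qquad
\norm{z}\lesssim\eps^{1/p}.
\end{equation}
Indeed, by~\eqref{eq:relations} we may use $z_k\le2\alpha\sigma_k^{\mu-1}$ for $\sigma_k\ge\eps^s$ and $z_k\le\sigma_k^{1/(ps)}$ for $\sigma_k<\eps^s$.
These are geometric sequences whose largest terms are at most $2\eps^{1/p}$.

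Let $J$ be the largest integer with $\sigma_J^\mu\ge\rho\Lambda^3$. Then $J\sim\Lambda$ and $\sigma_J\sim\eps^{x/\mu}\Lambda^{3/\mu}$.
We solve the Tikhonov problem with the larger set $K_J$ in place of $K$, and then verify that the omitted constraints hold.
Until then, the symbols $B$, $h$, $\bar h$, $d$, $\chi$, $\zeta$, and $w$ refer to $K_J$.

\emph{Step 1: The residual.}
The element $h$ minimises $\norm{Fh+\alpha\omega^\dagger-n}^2+2\alpha B(h)$, and the first term equals $\alpha^2\norm{w}^2$.
Define $z$ by $g_k(z)=\alpha/k$ for $\sigma_k\ge\eps^s$ and $z_k=0$ otherwise.
Then $z\in K\subset K_J$, and~\eqref{eq:size} and $x<m$ give
\[
\norm{Fz+\alpha\omega^\dagger}\le2\alpha\eps^m\le2\delta,
\qquad
\alpha B(z)\lesssim\alpha\eps\le\delta^2 .
\]
Comparing $h$ with $z$, we obtain
\begin{equation}\label{eq:res}
\norm{w}\lesssim\rho
\qquad\text{and}\qquad
\norm{Fh+\alpha\omega^\dagger}\lesssim\delta .
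\end{equation}

\emph{Step 2: The normal vector.}
The vectors $d$ and $\chi$ are supported on the indices $k\ge J$. Since $\inner{\chi}{h}\ge0$, we have
\[
\norm{\chi}^2\le\inner{\chi}{\zeta}=\inner{F\chi}{w}\le\sigma_J\norm{\chi}\norm{w}.
\]
With~\eqref{eq:relations} it follows that
\begin{equation}\label{eq:chi}
\norm{\chi}\lesssim\sigma_J\rho\sim\eps^{1/q}\Lambda^{3/\mu}.
\end{equation}
Up to powers of $\Lambda$, the quantities $\norm{d}$ and $\sigma_J\norm{d}$ are thus bounded by $\eps^{1/q_*}$ and $\eps^{1-x}$, respectively.
Since $q_*<p$ and $x<m$, we get $\norm{d}\le\eps^{1/p}$ and $\sigma_J\norm{d}\le\delta$ for small $\eps$.

\emph{Step 3: The omitted constraints.}
By~\eqref{eq:res} and Step~2, $\norm{F\bar h+\alpha\omega^\dagger}\lesssim\delta$.
The $k$-th component of this vector is $\sigma_k^\mu(g_k(\bar h)-\alpha/k)$. Hence
\[
\Bigl\lvert g_k(\bar h)-\frac\alpha k\Bigr\rvert\lesssim\frac{\delta}{\sigma_J^\mu}\le\frac{\alpha}{\Lambda^3}
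\qquad\text{for all }k\le J .
\]
For $k<J$ we have $\frac1k-\frac1{k+1}\ge J^{-2}\sim\Lambda^{-2}$. For small $\eps$ it follows that
\[
2\alpha\ge g_1(\bar h)>g_2(\bar h)>\dots>g_J(\bar h)\ge0 .
\]
Moreover, $x/\mu<s$ implies that $\sigma_J^{a/s}\ge2\alpha$ for small $\eps$. Therefore $\bar h\in K$.
As $K\subset K_J$, the point $\bar h$ is also the projection of $h$ onto $K$.
Consequently, $h$ satisfies the optimality condition~\eqref{eq:opt} of the original problem, with the same $\chi$ and $w$.
By~\eqref{eq:size} and Step~2, both $\norm{\bar h}$ and $\norm{h}$ are $\lesssim\eps^{1/p}$.

\emph{Step 4: The mixed term.}
Let $N$ be the largest index with $\sigma_N^{a/s}\ge4\alpha$, so that $\sigma_N\sim\eps^s$.
Split $\bar h=h'+h''$ into its parts with $k\le N$ and $k>N$.
Then $2h'\in K$, and thus $\inner{\chi}{h'-h''}=\inner{\chi}{2h'-\bar h}\le0$. It follows that
\[
\inner{\chi}{\bar h}\le2\inner{\chi}{h''}=2\inner{w}{Fh''}-2\norm{h}^{p-2}\inner{h}{h''}
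\lesssim\eps^{x+s+1/p}+\eps=2\eps .
\]
Together with~\eqref{eq:errors} and~\eqref{eq:chi}, this gives $\Ds\lesssim\eps\Lambda^{3q/\mu}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

By Lemma~\ref{le:type}, all problems under consideration are of type $(p,q)$.
Part (1) follows from Theorem~\ref{th:sat}, Proposition~\ref{pr:cone}, and Lemma~\ref{le:class}.

We next show that all convergence orders lie in the stated intervals.
The functions $\kappa^-$, $\kappa^+$, and $\ks$ are continuous on $(0,1]$.
Applying Section~\ref{ss:known} with source exponents slightly below $\nu$, we see that both orders are at least $\kappa^-(\nu)$.

For $\nu=1$, both upper bounds follow from Theorem~\ref{th:sat}, because $\D\le\Ds$ and $\kappa^+(1)=\ks(1)=2pq/(p+2q)$.
Let $\nu=\nu^\dagger<1$. A rate above the stated bound implies the rate $\delta^{\kappa^+(\nu')}$ or $\delta^{\ks(\nu')}$, respectively,
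for all $\nu'>\nu$ close to $\nu$.
We apply Theorem~\ref{th:converse} for $\D$, Theorem~\ref{th:low} for $\Ds$ and $\nu<1/2$, and Theorem~\ref{th:high} for $\Ds$ and $\nu\ge1/2$.
In each case,~\eqref{eq:tail} gives the contradiction $\nu^\dagger\ge\nu'$.
Only Theorem~\ref{th:high} restricts the parameter choice, so this also proves (3).

It remains to show that every value occurs.
Take the operator~\eqref{eq:diag} and $\xi_k^\dagger=-\sigma_k^{2\nu^\dagger}/k$, or $\xi^\dagger=(-\sigma_1^2,0,0,\dots)$ if $\nu^\dagger=\infty$.
This element has source order $\nu^\dagger$, and $\xi^\dagger=(F^*F)^\nu\eta$ with $\norm{\eta}\le2$.
Consider the connected set of pairs $(p',q')$ with
\[
q_*\le q'_*\le p'\le p .
\]
By Lemma~\ref{le:class}, the functionals~\eqref{eq:RK} with exponents $(p',q')$ are locally $p$-convex, locally $q$-coconvex, and of type $(p',q')$.
The upper bounds just proved only use the type, so they hold with $(p',q')$ in place of $(p,q)$.

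Proposition~\ref{pr:box} therefore gives a problem whose order in $\D$ is exactly $\kappa^+(\nu)$, evaluated at $(p',q')$.
In the same way, we obtain a problem whose order in $\Ds$ is exactly $\ks(\nu)$, evaluated at $(p',q')$:
\begin{itemize}
\item For $\nu=1$ we use Proposition~\ref{pr:cone}.
\item For $1/2<\nu<1$ we use Proposition~\ref{pr:monotone} if $q'>p'_*$, and Proposition~\ref{pr:box} if $q'=p'_*$.
\item For $\nu\le1/2$ the value does not depend on $p'$, and we use Proposition~\ref{pr:box} with the pair $(q'_*,q')$.
\end{itemize}
Both values depend continuously on $(p',q')$. At $(p,q)$ they are the right end points of the two intervals.
They equal $\kappa^-(\nu)$ at $(p,p_*)$ if $\nu\le1/2$, and at $(q_*,q)$ if $\nu\ge1/2$.
The intermediate value theorem completes the proof.\qed

\section{Conclusion}

For locally $p$-convex and $q$-coconvex regularisation terms and parameter choices of power type,
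we have found all convergence orders that are compatible with a given positive source order.
The rates of~\cite{Gra20} are the slowest of them, and $\delta^{2pq/(p+2q)}$ is a barrier for every parameter choice.
The extremal functionals depend on the operator and on the solution.
They show what can be deduced from $p$, $q$, and the source order, and are not meant as practical methods.

Some questions are not settled here.
For the symmetric Bregman distance and $1/2\le\nu<1$, we have proved the bound $\ks(\nu)$ only for $\alpha\sim\delta^\theta$.
For other rules, Theorem~\ref{th:converse} gives the weaker bound $\kappa^+(\nu)$, and we do not know the optimal exponent.
We have also not tried to remove the logarithm in Proposition~\ref{pr:monotone}.

Finally, coconvexity is understood here with respect to the Hilbert space norm.
By~\eqref{eq:descent}, it forces $\Reg$ to be finite near $u^\dagger$.
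Our lower bounds thus do not cover total variation or $\ell^r$-penalties on $\ell^2$ with $r<2$, which would require a Banach space version of the arguments.

\begin{thebibliography}{99}

\bibitem{AEHS}
V.~Albani, P.~Elbau, M.~V. de~Hoop, and O.~Scherzer.
Optimal convergence rates results for linear inverse problems in Hilbert spaces.
\emph{Numer. Funct. Anal. Optim.}, 37(5):521--540, 2016.

\bibitem{BO}
M.~Burger and S.~Osher.
Convergence rates of convex variational regularization.
\emph{Inverse Probl.}, 20(5):1411--1421, 2004.

\bibitem{Fle}
J.~Flemming.
A converse result for Banach space convergence rates in Tikhonov-type convex regularization of ill-posed linear equations.
arXiv:1712.01499, 2017.

\bibitem{Gra13}
M.~Grasmair.
Variational inequalities and higher order convergence rates for Tikhonov regularisation on Banach spaces.
\emph{J. Inverse Ill-Posed Probl.}, 21(3):379--394, 2013. Section numbers refer to arXiv:1107.2471.

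\bibitem{Gra20}
M.~Grasmair.
Source conditions for non-quadratic Tikhonov regularisation.
arXiv:2002.09336, 2020.

\bibitem{Gro}
C.~W. Groetsch.
\emph{The Theory of Tikhonov Regularization for Fredholm Equations of the First Kind}.
Pitman, Boston, 1984.

\bibitem{HW}
T.~Hohage and F.~Weidling.
Characterizations of variational source conditions, converse results, and maxisets of spectral regularization methods.
\emph{SIAM J. Numer. Anal.}, 55(2):598--620, 2017.

\bibitem{Kin}
S.~Kindermann.
Convex Tikhonov regularization in Banach spaces: new results on convergence rates.
\emph{J. Inverse Ill-Posed Probl.}, 24(3):341--350, 2016.

\bibitem{Mil}
P.~Miller.
Variational regularization theory based on image space approximation rates.
arXiv:2009.00490, 2020.

\bibitem{Neu97}
A.~Neubauer.
On converse and saturation results for Tikhonov regularization of linear ill-posed problems.
\emph{SIAM J. Numer. Anal.}, 34(2):517--527, 1997.

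\bibitem{SKHK}
T.~Schuster, B.~Kaltenbacher, B.~Hofmann, and K.~S. Kazimierski.
\emph{Regularization Methods in Banach Spaces}.
De Gruyter, Berlin, 2012.

\bibitem{WSH}
F.~Weidling, B.~Sprung, and T.~Hohage.
Optimal convergence rates for Tikhonov regularization in Besov spaces.
arXiv:1803.11019, 2018.

\end{thebibliography}

\end{document}
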